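\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{A short proof of the adaptive rate for additive regression under strong mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chesneau, Fadili and Maillot showed that wavelet hard thresholding estimates a component of an additive regression function from exponentially strongly mixing data with $\LL_2$ risk $O((\ln n/n)^{2s/(2s+1)})$ over Besov balls. We give a short, self-contained proof for the same estimator under the same assumptions. The Bernstein inequality for mixing processes is replaced by a one-step recursion for an exponential capped at $1$, which needs only the covariance inequality for bounded variables. The argument also extends the range of smoothness for $p<2$ from $s>1/p$ to $s>1/p-1/2$.
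\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Problem statement}
We observe $n\ge 2$ consecutive terms $(Y_1,\bX_1),\ldots,(Y_n,\bX_n)$ of a strictly stationary process $(Y_i,\bX_i)_{i\in\mathbb{Z}}$ with values in $\RR\times[0,1]^d$. For a given measurable function $\rho$, the regression of $\rho(Y_0)$ on $\bX_0$ is assumed to be additive:
\begin{equation}\label{model}
g(\bx)=\EE(\rho(Y_0)\mid \bX_0=\bx)=\mu+\sum_{v=1}^d g_v(x_v),\qquad \bx\in[0,1]^d.
\end{equation}
An index $\ell\in\{1,\ldots,d\}$ is fixed throughout. The task is to estimate $g_\ell$ without knowing its smoothness.

\subsection{Overview of previous work}
For independent data, it has been known since Stone \cite{stone} that additive components can be estimated at univariate rates. Zhang and Wong \cite{zhang} obtained adaptive estimators by combining wavelet thresholding with marginal integration \cite{newey}. The theorem reproved here, for strongly mixing data, is due to Chesneau, Fadili and Maillot \cite[Theorem 5.1]{cfm}. Related thresholding results under dependence appear in \cite{gw,ches13,ches14}.

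The proof in \cite{cfm} expands $g$ in a $d$-dimensional wavelet basis. It bounds the second and fourth moments of the empirical coefficients, and obtains their concentration from a Bernstein inequality of Liebscher (see \cite{lieb96,lieb01}). Inequalities of that type go back to Rio's coupling of mixing blocks with independent ones \cite{rio95}. The thresholding error is then split into four sums, two of which are split again and treated separately for $p\ge2$ and $p<2$.

\subsection{Contributions}
The main simplification concerns concentration. In Chernoff's method, we replace $e^{S-x}$ by $\min(1,e^{S-x})$. This still dominates the indicator of $\{S\ge x\}$. Since it is bounded by $1$, adding a distant block to $S$ costs only a multiple of one mixing coefficient more than in the independent case. This gives Lemma~\ref{lem:cap} in a few lines.

Three further observations shorten the rest.
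\begin{enumerate}[(i)]
\item The tensor product sums in the estimator collapse to a single univariate basis function, so no multivariate expansion is needed.
\item The geometric mean of two covariance bounds does not depend on the resolution level, and it bounds all the variances at once.
\item One deterministic inequality controls the thresholding error, with no fourth moments.
\end{enumerate}
No result on mixing processes or on thresholding is used without proof.

\subsection{Paper organization}
Sections~\ref{sec:assump} and~\ref{sec:wav} fix the hypotheses and the wavelet notation. Section~\ref{sec:estim} recalls the estimator and states three facts about its coefficients. The theorem is in Section~\ref{sec:minimax}, and Section~\ref{sec:prior} identifies the sources of the ideas. Section~\ref{sec:proofs} contains the whole proof.

\section{Notations and assumptions}
\label{sec:assump}
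The hypotheses are those of \cite[Section 2]{cfm}. None of the constants in them depends on $n$.

\paragraph{Assumptions on the variables.}
The vector $\bX_i=(X_{1,i},\ldots,X_{d,i})$ has a known density $f$, and each of its coordinates is uniform on $[0,1]$. The components are centered:
\begin{equation}\label{iden}
\EE (g_v(X_{v,0}))=\int_0^1 g_v(x)\,dx=0,\qquad v=1,\ldots,d.
\end{equation}

\paragraph{Strongly mixing assumption.}
Write $\mathcal F_{\le i}$ and $\mathcal F_{\ge i}$ for the $\sigma$-algebras generated by the process up to time $i$ and from time $i$ on. For some $\gamma,c>0$ and all $m\ge1$,
\begin{equation}\label{mix}
\alpha_m:=\sup_{A\in\mathcal F_{\le0},\,A'\in\mathcal F_{\ge m}}|\PP(A\cap A')-\PP(A)\PP(A')|\le\gamma e^{-cm}.
\end{equation}

\paragraph{Boundedness assumptions.}
There are positive constants $C_1,C_2,c_0$ with
\begin{equation}\label{bdd}
\int_\RR|\rho(y)|\,dy\le C_1,\qquad \sup|\rho|\le C_2,\qquad \inf f\ge c_0.
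\end{equation}
For $1\le m\le n$, the pair $((Y_0,\bX_0),(Y_m,\bX_m))$ has a joint density. The difference $h_m$ between this density and the product of its two marginals satisfies, for a constant $C_3$,
\begin{equation}\label{joint}
\sup|h_m|\le C_3 .
\end{equation}

\section{Wavelets and Besov balls}
\label{sec:wav}

\subsection{Wavelet bases on $[0,1]$}
Let $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $0\le k<2^j$, be Daubechies scaling functions and wavelets with $R$ vanishing moments, adapted to $[0,1]$. Sums over $k$ always run over this range. We use the following standard properties. For each $j_*\ge\tau$, the functions $\phi_{j_*,k}$ and $\psi_{j,k}$, $j\ge j_*$, form an orthonormal basis of $\LL_2([0,1])$. For $u=\phi_{j,k}$ or $u=\psi_{j,k}$,
\begin{equation}\label{size}
\sup|u|\le C2^{j/2},\qquad \int_0^1|u|\le C2^{-j/2}.
\end{equation}
Finally,
\begin{equation}\label{means}
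\int_0^1\psi_{j,k}=0,\qquad \int_0^1\phi_{j,k}=2^{-j/2}.
\end{equation}
All of these are also used in \cite[Section 7.1]{cfm}. They hold for the periodized basis \cite[Section 9.3]{daub}. Other boundary treatments are discussed in Remark~\ref{rem:boundary}.

\subsection{Besov balls}
Let $s,M>0$ and $p,q\in[1,\infty]$. The ball $\mathbf B^s_{p,q}(M)$ consists of the functions $h\in\LL_2([0,1])$ whose coefficients $\beta_{j,k}=\int_0^1h\psi_{j,k}$ satisfy
\begin{equation}\label{besov}
\Big\|\Big(2^{j(s+1/2-1/p)}\,\|(\beta_{j,k})_k\|_{p}\Big)_{j\ge\tau}\Big\|_{q}\le M,
\end{equation}
where $\|\cdot\|_p$ and $\|\cdot\|_q$ are sequence norms. For $s<R$ this is the definition in \cite{cfm}, up to renaming the radius.

\section{The estimator}
\label{sec:estim}

\subsection{Wavelet coefficients estimator}
The quantities to be estimated are $\mu$ and the coefficients of $\mu+g_\ell$,
\[
a_{j,k}=\int_0^1(\mu+g_\ell)\phi_{j,k},\qquad
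b_{j,k}=\int_0^1(\mu+g_\ell)\psi_{j,k}=\int_0^1g_\ell\,\psi_{j,k}.
\]
The estimators of \cite{cfm} are $\widehat\mu=n^{-1}\sum_{i=1}^n\rho(Y_i)$,
\begin{equation}\label{tensor}
\widehat b_{j,k}=\frac{2^{-j(d-1)/2}}{n}\sum_{i=1}^n\frac{\rho(Y_i)}{f(\bX_i)}
\sum_{\bk_{-\ell}}\psi_{j,k}(X_{\ell,i})\prod_{v\ne\ell}\phi_{j,k_v}(X_{v,i}),
\end{equation}
and $\widehat a_{j,k}$, given by the same formula with $\phi_{j,k}$ in place of $\psi_{j,k}$. Here $\bk_{-\ell}=(k_v)_{v\ne\ell}$ runs over $\{0,\ldots,2^j-1\}^{d-1}$.

\begin{proposition}[Univariate form]\label{prop:form}
Almost surely,
\begin{equation}\label{uni}
\widehat a_{j,k}=\frac1n\sum_{i=1}^n\frac{\rho(Y_i)}{f(\bX_i)}\phi_{j,k}(X_{\ell,i}),\qquad
\widehat b_{j,k}=\frac1n\sum_{i=1}^n\frac{\rho(Y_i)}{f(\bX_i)}\psi_{j,k}(X_{\ell,i}).
\end{equation}
\end{proposition}

In the next two statements, $C$ and $\kappa_0$ depend only on the basis and on the constants of Section~\ref{sec:assump}.

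\begin{proposition}[Mean and variance]\label{prop:var}
The statistics $\widehat\mu$, $\widehat a_{j,k}$ and $\widehat b_{j,k}$ have means $\mu$, $a_{j,k}$ and $b_{j,k}$, and variances at most $C/n$. Moreover $|b_{j,k}|\le C2^{-j/2}$.
\end{proposition}

\begin{proposition}[Concentration]\label{prop:conc}
Put $\lambda_n=\sqrt{\ln n/n}$. There is $\kappa_0>0$ such that, whenever $\kappa\ge\kappa_0$ and $2^j\le n/(\ln n)^3$,
\begin{equation}\label{conc}
\PP\big(|\widehat b_{j,k}-b_{j,k}|\ge\kappa\lambda_n/2\big)\le Cn^{-4}.
\end{equation}
\end{proposition}

\subsection{Hard thresholding estimator}
Let $j_1$ be the largest integer with $2^{j_1}\le n/(\ln n)^3$. As in \cite{cfm}, let $\kappa$ be any constant for which \eqref{conc} holds, and set
\begin{equation}\label{est}
\widehat g_\ell=\sum_k\widehat a_{\tau,k}\phi_{\tau,k}
+\sum_{j=\tau}^{j_1}\sum_k\widehat b_{j,k}\one_{\{|\widehat b_{j,k}|\ge\kappa\lambda_n\}}\psi_{j,k}-\widehat\mu .
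\end{equation}
The double sum is empty if $j_1<\tau$. The estimator does not involve $s,p,q$ or $M$.

\section{Minimax upper-bound result}
\label{sec:minimax}

\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{sec:assump}, let $p,q\in[1,\infty]$, $M>0$ and $s>\max(0,1/p-1/2)$. If $g_\ell\in\mathbf B^s_{p,q}(M)$, then the estimator \eqref{est} satisfies
\[
\EE\int_0^1(\widehat g_\ell(x)-g_\ell(x))^2\,dx\le C\Big(\frac{\ln n}{n}\Big)^{2s/(2s+1)}.
\]
The constant $C$ depends only on $s,p,M,\kappa$, the basis, and the constants in Section~\ref{sec:assump} and in \eqref{conc}.
\end{theorem}

This contains \cite[Theorem 5.1]{cfm}, which covers $0<s<R$ when $p\ge2$, and $1/p<s<R$ when $1\le p<2$.

\begin{remark}\label{rem:boundary}
The identity $\int_0^1\phi_{j,k}=2^{-j/2}$ serves only to pass from \eqref{tensor} to \eqref{uni}. If \eqref{uni} is taken as the definition, the theorem therefore holds for the boundary-corrected basis of \cite{cdv} as well.

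For \eqref{tensor} with $d\ge2$, a normalization of this kind is necessary. Indeed, $w=2^{-\tau/2}\sum_k\phi_{\tau,k}$ has unit $\LL_2$ norm. If $g\equiv\mu\ne0$, then Parseval's identity $\sum_k(\int\phi_{\tau,k})^2=1$ gives $\EE\int\widehat g_\ell=\mu((\int w)^{d-1}-1)$. Consistency thus forces $|\int w|=1$, so $w$ must be constant.
\end{remark}

\section{Relation to prior work}
\label{sec:prior}
The estimator and the rate are due to \cite{cfm}, as are the bounds in Propositions~\ref{prop:var} and~\ref{prop:conc}. Our comparisons and numbering refer to the arXiv version of that paper.

The closest argument to Lemma~\ref{lem:cap} that we know is that of Merlev\`ede, Peligrad and Rio \cite[Lemma 8]{mpr}. They apply the covariance inequality to ordinary exponentials of Bernstein's alternating blocks. The error then carries the supremum of the exponential of the whole sum, and they enlarge the usable range by a Cantor-type construction. Their Bernstein inequality \cite[Theorem 2]{mpr} yields \eqref{conc} for $2^j$ up to order $n/(\ln n)^5$, short of the levels in \eqref{est}. The cap removes this supremum. It acts like stopping at a first passage time, a familiar device for martingales \cite{freedman}. A recursion of the same shape, for probabilities of intersections of events, appears in \cite[Theorem 3.3]{pan}. We have not seen the capped recursion elsewhere, but the tail bound it produces is of a known type.

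The remaining tools are classical. Lemma~\ref{lem:cov} is Ibragimov's inequality \cite{ibr}, proved by Hoeffding's identity as in \cite[Chapter 1]{rio17}. Playing a joint density bound against a mixing bound is customary in kernel estimation \cite{bosq}, and is done in \cite{cfm} by splitting the lags at $2^j$. The deterministic analysis of thresholding when the noise is below the threshold follows Donoho, Johnstone, Kerkyacharian and Picard \cite{djkp}. The wider range of $s$ comes from the usual interpolation between the $p$-norm and the maximum of the coefficients, which is available because $g$ is bounded.

\section{Proofs}
\label{sec:proofs}
Constants $C$ may differ between occurrences and never depend on $j$, $k$ or $n$.

\subsection{Two lemmas on mixing}

\begin{lemma}\label{lem:cov}
Let $\xi$ be $\mathcal F_{\le i}$-measurable and $\eta$ be $\mathcal F_{\ge i+m}$-measurable, with values in intervals of lengths $L$ and $L'$. Then $|\cov(\xi,\eta)|\le LL'\alpha_m$.
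\end{lemma}

\begin{proof}
After adding constants, $\xi=\int_0^L\one_{\{\xi>t\}}dt$ and $\eta=\int_0^{L'}\one_{\{\eta>t'\}}dt'$. Hence
\[
\cov(\xi,\eta)=\int_0^L\!\!\int_0^{L'}\cov\big(\one_{\{\xi>t\}},\one_{\{\eta>t'\}}\big)\,dt'\,dt .
\]
By stationarity, the integrand is at most $\alpha_m$ in absolute value.
\end{proof}

\begin{lemma}[Capped Chernoff bound]\label{lem:cap}
Let $I_1,\ldots,I_r$ be finite intervals of integers with $\min I_i\ge\max I_{i-1}+m$ for $i\ge2$. Let $B_i$ be a centered function of the observations indexed by $I_i$, with $|B_i|\le1$, and put $\sigma^2=\sum_{i=1}^r\EE (B_i^2)$. Then, for $x\ge0$,
\[
\PP(B_1+\cdots+B_r\ge x)\le e^{\sigma^2}\big(e^{-x}+3r\alpha_m\big).
\]
\end{lemma}

\begin{proof}
Put $G_i=\min(1,e^{B_1+\cdots+B_i-x})$ and $H_i=G_i\one_{\{G_i<1\}}$, so that $G_0=e^{-x}$. Then
\[
G_i\le G_{i-1}+H_{i-1}(e^{B_i}-1),
\]
because the right side equals $1$ if $G_{i-1}=1$, and equals $e^{B_1+\cdots+B_i-x}$ otherwise. Since $H_{i-1}\in[0,1]$ and $e^{B_i}\in[0,3]$, Lemma~\ref{lem:cov} bounds their covariance by $3\alpha_m$. Also $H_{i-1}\le G_{i-1}$, and $\EE(e^{B_i}-1)\le\EE (B_i^2)$ because $e^t\le1+t+t^2$ on $[-1,1]$. Taking expectations gives
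\[
\EE (G_i)\le\big(1+\EE (B_i^2)\big)\,\EE (G_{i-1})+3\alpha_m .
\]
By iteration, $\EE (G_r)\le e^{\sigma^2}(e^{-x}+3r\alpha_m)$. Finally, $G_r=1$ on the event $\{B_1+\cdots+B_r\ge x\}$.
\end{proof}

\subsection{Statistical properties of the coefficients estimators}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
By \eqref{means}, the expansion of the constant function $1$ in the basis starting at level $j$ is $1=2^{-j/2}\sum_k\phi_{j,k}$, almost everywhere. So each of the $d-1$ sums over $k_v$ in \eqref{tensor} equals $2^{j/2}$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By \eqref{model} and \eqref{iden}, $\EE(\widehat\mu)=\mu$, and integrating $g$ over all coordinates but $x_\ell$ gives $\mu+g_\ell$. Thus $|\mu+g_\ell|\le C_2$ almost everywhere, and \eqref{size} gives $|b_{j,k}|\le C2^{-j/2}$. For $u=\phi_{j,k}$ or $\psi_{j,k}$, conditioning on $\bX_0$ gives the other two means:
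\[
\EE\Big(\frac{\rho(Y_0)}{f(\bX_0)}u(X_{\ell,0})\Big)=\int_{[0,1]^d}g(\bx)u(x_\ell)\,d\bx=\int_0^1(\mu+g_\ell)u .
\]

Each statistic is an average of variables $Z_i=z(Y_i,\bX_i)$, where $z(y,\bx)=\rho(y)u(x_\ell)/f(\bx)$ or $z(y,\bx)=\rho(y)$. In the latter case put $j=0$. By \eqref{bdd}, \eqref{size} and $\EE(u(X_{\ell,0})^2)=1$,
\begin{equation}\label{z}
\sup|z|\le C2^{j/2},\qquad \iint|z|\,dy\,d\bx\le C2^{-j/2},\qquad \EE (Z_0^2)\le C.
\end{equation}
Let $1\le m\le n$. The covariance of $Z_0$ and $Z_m$ is the integral of $z\otimes z$ against $h_m$, so its modulus is at most $C2^{-j}$ by \eqref{joint}. By Lemma~\ref{lem:cov}, the modulus is also at most $C2^j\alpha_m$. The geometric mean of these bounds is $C\sqrt{\alpha_m}$. Hence, for every interval $I\subseteq\{1,\ldots,n\}$,
\begin{equation}\label{var}
\VV\Big(\sum_{i\in I}Z_i\Big)\le C|I|\Big(1+\sum_{m\ge1}\sqrt{\alpha_m}\Big)\le C|I| .
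\end{equation}
Taking $I=\{1,\ldots,n\}$ gives the variance bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $Z_i$ be the summands of $\widehat b_{j,k}$, as above. Take $m=\lceil 6c^{-1}\ln n\rceil$, so that $\alpha_m\le\gamma n^{-6}$. Cut $\{1,\ldots,n\}$ into consecutive blocks $I$ of length $m$, the last possibly shorter, and put
\[
B_I=\delta\lambda_n\sum_{i\in I}(Z_i-b_{j,k}).
\]
Since $\lambda_n2^{j/2}\le1/\ln n$, \eqref{z} and \eqref{var} give
\[
|B_I|\le C\delta,\qquad \sum_I\EE (B_I^2)\le C\delta^2\ln n .
\]
Fix the constant $\delta>0$ so that these bounds are at most $1$ and $\ln n$ respectively, and let $\kappa_0=20/\delta$.

On the event in \eqref{conc}, $|\sum_IB_I|=\delta n\lambda_n|\widehat b_{j,k}-b_{j,k}|\ge10\ln n$. So the sum over the odd-numbered blocks or the sum over the even-numbered blocks has modulus at least $5\ln n$. Lemma~\ref{lem:cap}, applied to both parities and both signs, bounds the probability by
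\[
4n\big(n^{-5}+3n\cdot\gamma n^{-6}\big)=(4+12\gamma)n^{-4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
For $p>2$, H\"older's inequality gives $\mathbf B^s_{p,q}(M)\subseteq\mathbf B^s_{2,q}(M)$, so we may assume $p\le2$. By \eqref{besov},
\begin{equation}\label{lp}
\sum_k|b_{j,k}|^p\le M^p2^{-j\varepsilon},\qquad\text{where }\varepsilon=p(s+1/2)-1>0 .
\end{equation}

Put $t=\kappa\lambda_n$ and $\Delta_{j,k}=\widehat b_{j,k}\one_{\{|\widehat b_{j,k}|\ge t\}}-b_{j,k}$ for $j\le j_1$. If $|\widehat b_{j,k}-b_{j,k}|<t/2$, then
\[
|\Delta_{j,k}|\le\min(|b_{j,k}|,2t).
\]
Indeed, a retained coefficient has $|\Delta_{j,k}|<t/2<|b_{j,k}|$, and a discarded one has $|\Delta_{j,k}|=|b_{j,k}|<3t/2$. In all cases $\Delta_{j,k}^2\le C2^j\le Cn$ by \eqref{z}. So \eqref{conc} gives
\[
\EE(\Delta_{j,k}^2)\le\min(|b_{j,k}|,2t)^2+Cn^{-3}.
\]
There are at most $Cn$ such coefficients. By Proposition~\ref{prop:var}, $\widehat\mu$ and the $2^\tau$ coefficients $\widehat a_{\tau,k}$ contribute at most $C/n$ to the risk. Parseval's identity, applied to $(\widehat g_\ell+\widehat\mu)-(g_\ell+\mu)$, therefore yields
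\begin{equation}\label{oracle}
\EE\int_0^1(\widehat g_\ell-g_\ell)^2\le\frac Cn
+2\sum_{j\le j_1}\sum_k\min(|b_{j,k}|,2t)^2+2\sum_{j>j_1}\sum_kb_{j,k}^2 ,
\end{equation}
where all sums are restricted to $j\ge\tau$.

Let $N=\lambda_n^{-2/(2s+1)}$, so that $\lambda_n^{-p}=N^{1+\varepsilon}$. Bound each term of the first sum by $(2t)^2$ if $2^j\le N$, and by $(2t)^{2-p}|b_{j,k}|^p$ otherwise. By \eqref{lp}, this sum is at most
\[
C\big(N\lambda_n^2+\lambda_n^{2-p}N^{-\varepsilon}\big)=2CN\lambda_n^2=2C\Big(\frac{\ln n}{n}\Big)^{2s/(2s+1)}.
\]
For the second sum, $|b_{j,k}|\le C2^{-j/2}$ and \eqref{lp} give
\[
\sum_{j>j_1}\sum_kb_{j,k}^2\le C\sum_{j>j_1}2^{-j(2-p)/2}\,2^{-j\varepsilon}
=C\sum_{j>j_1}2^{-jps}\le C\Big(\frac{(\ln n)^3}{n}\Big)^{ps}.
\]
Since $\varepsilon>0$, we have $ps>2s/(2s+1)$. So this term, like the term $C/n$ in \eqref{oracle}, is at most $C(\ln n/n)^{2s/(2s+1)}$, and the theorem follows. \qed

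\end{document}
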